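\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[sectionbib]{natbib}
\usepackage{fullpage}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^*}

\begin{document}

\title{Quadratic Growth and Error Bounds Under the Polyak-\L{}ojasiewicz Condition, by Rolle's Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In 2016, Karimi, Nutini and Schmidt ordered seven conditions used in the analysis of gradient descent. All the difficulty in their theorem lies in one implication: the Polyak-\L{}ojasiewicz (PL) inequality implies quadratic growth. Earlier proofs construct a nearby solution, either by following a descent trajectory or by using Ekeland's variational principle. In this work, we show that no solution has to be constructed. The argument behind Rolle's theorem gives one non-optimal point at which the PL inequality yields the desired bound. The proof takes a few lines, keeps the optimal constant, and uses only the chain rule and the existence of a minimum on a closed ball. It also removes the subgradient curves from the corresponding result for proximal-gradient methods.
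\end{abstract}

\section{Introduction}

Gradient descent converges linearly on smooth functions that satisfy strong convexity (SC), but even least squares can fail to have this property. Several weaker conditions are therefore in use. They include \emph{error bounds} (EB)~\citep{luo}, \emph{essential strong convexity} (ESC)~\citep{liu}, \emph{weak strong convexity} (WSC)~\citep{necoara}, the \emph{restricted secant inequality} (RSI)~\citep{zhangyin}, \emph{quadratic growth} (QG)~\citep{bonnans}, and the PL inequality of \citet{polyak} and \citet{loj}.

The main theorem of \citet[Theorem~2]{kns} arranges these conditions in a chain, in which PL is equivalent to EB and implies QG. As its authors observe in their retrospective~\citep{retro}, every link is routine except the passage to QG. They prove that link by bounding the length of a gradient flow, an approach also taken by \citet{otto} and \citet{bolte}. A shorter route applies a lemma of \citet{ioffe}, which rests on the variational principle of \citet{ekeland}. \citet{rebjock} give the history of both approaches.

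In this work, we treat the hard link as a mean value theorem. The earlier proofs start from the PL constant and search for a solution within the distance that it predicts. We instead start from the true distance to the solution set, and work inside the open ball of that radius, which contains no solution. Section~\ref{sec:pl} gives this argument, states the full theorem, and compares the argument with its predecessors. Section~\ref{sec:prox} applies it to the sum of a smooth function and a non-smooth convex function. The statements we prove are known, and the contribution is the proof.

\section{Polyak-\L{}ojasiewicz Inequality and Quadratic Growth}\label{sec:pl}

Let $f:\R^d\to\R$ be differentiable, with minimum value $f^*$ attained on a non-empty set $\X$. This set is closed, so each $x$ has a nearest point $x_p$ in $\X$. For $\mu>0$, the PL inequality is
\begin{equation}\label{eq:pl}
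\frac12\norm{\nabla f(x)}^2\ge\mu(f(x)-f^*),\quad\forall x,
\end{equation}
and the QG condition is
\begin{equation}\label{eq:qg}
f(x)-f^*\ge\frac\mu2\norm{x-x_p}^2,\quad\forall x.
\end{equation}

\begin{theorem}\label{thm:qg}
If $f$ is differentiable, has a non-empty solution set, and satisfies the PL inequality~\eqref{eq:pl}, then it satisfies QG~\eqref{eq:qg} with the same $\mu$.
\end{theorem}

\begin{proof}
It suffices to consider $x\notin\X$. Put $h=\sqrt{f-f^*}$, $r=\norm{x-x_p}$ and $c=h(x)/r$. On the closed ball of radius $r$ about $x$, the continuous function
\[
\varphi(z)=h(z)+c\norm{z-x}
\]
equals $cr$ at the centre and is at least $cr$ on the boundary. It therefore attains its minimum at some interior point $y$. Since $y$ is closer to $x$ than any solution, we have $f(y)>f^*$, so $h$ is differentiable at $y$. Minimality and the triangle inequality give $h(z)\ge h(y)-c\norm{z-y}$ for $z$ near $y$, and taking $z=y-t\nabla h(y)$ with $t\downarrow0$ gives $\norm{\nabla h(y)}\le c$. By the PL inequality at $y$,
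\[
\frac\mu2\le\frac{\norm{\nabla f(y)}^2}{4(f(y)-f^*)}=\norm{\nabla h(y)}^2\le c^2=\frac{f(x)-f^*}{\norm{x-x_p}^2},
\]
which is~\eqref{eq:qg}. \qed
\end{proof}

This is how the mean value theorem is deduced from Rolle's argument, with a cone in place of the secant line. The constant is optimal, as $f(x)=\frac\mu2\norm{x}^2$ shows, and the gradient does not need to be continuous.

Note that the point $y$ was chosen without reference to PL or to $\mu$, so it can be reused. From $\varphi(y)\le cr$ we get $h(y)\le c(r-\norm{y-x})\le c\norm{y-y_p}$, and hence
\[
\norm{\nabla f(y)}=2h(y)\norm{\nabla h(y)}\le2c^2\norm{y-y_p}.
\]
If we assume the error bound $\norm{\nabla f(y)}\ge\mu\norm{y-y_p}$ in place of PL, we again obtain $\mu/2\le c^2$. Thus EB also implies QG with the same constant, a result due (in greater generality) to \citet{corvellec}.

\subsection{Relationships Between Conditions}

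Theorem~\ref{thm:qg} supplies the only non-trivial step of the result below. Appendix~\ref{app:chain} defines the seven conditions and proves each remaining step in a line or two.

\begin{theorem}[Karimi, Nutini and Schmidt]\label{thm:main}
Let $f:\R^d\to\R$ have a Lipschitz-continuous gradient and a non-empty solution set. Then
\[
(SC)\rightarrow(ESC)\rightarrow(WSC)\rightarrow(RSI)\rightarrow(EB)\equiv(PL)\rightarrow(QG).
\]
When $f$ is also convex,
\[
(RSI)\equiv(EB)\equiv(PL)\equiv(QG).
\]
\end{theorem}

\subsection{Earlier Proofs}

\textbf{Descent trajectories}: \citet{kns} follow the gradient flow of $h$ from $x$. A complete proof along these lines must show that the flow exists, that it can be continued until it converges to a point of $\X$, and that its length is at most $\sqrt{2/\mu}\,h(x)$. The recent lecture notes of \citet[Proposition~2.7]{chewi} also use a gradient flow, and assume its convergence to keep the presentation simple. One can avoid differential equations by summing the steps of gradient descent, as \citet{polyak} did to show that the iterates converge. This needs the Lipschitz assumption, a convergence rate and a Cauchy sequence, and with a fixed step-size it loses in the constant.

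\medskip\noindent
\textbf{Ekeland's principle}: The shortest earlier proof we know, and the closest to ours, applies Ioffe's lemma to $h$. See \citet[Lemma~2.5]{dil} for a proof of the lemma, and \citet{liao} for its use in a non-smooth version of Theorem~\ref{thm:main}. The argument has four steps:
\begin{enumerate}
\item Choose an auxiliary slope $\rho<\sqrt{\mu/2}$.
\item Use Ekeland's principle to find a point $u$ with $\norm{u-x}\le h(x)/\rho$ that minimizes $h+\rho\norm{\cdot-u}$.
\item Show by contradiction that $u\in\X$, since otherwise $\norm{\nabla h(u)}\le\rho$ violates PL.
\item Let $\rho$ increase to $\sqrt{\mu/2}$.
\end{enumerate}
One cannot simply take $\rho=\sqrt{\mu/2}$ here, because for $f(x)=\frac\mu2\norm{x}^2$ the second step could then return $u=x$. In $\R^d$, Ekeland's principle can itself be proved by a penalized minimization~\citep{hu}, but the other three steps remain. The proof of Theorem~\ref{thm:qg} keeps one minimization and the gradient estimate. Choosing the secant slope $c=h(x)/r$ removes the auxiliary parameter, the variational principle, the contradiction and the final limit.

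\medskip\noindent
\textbf{Borrowed ingredients}: Passing to a power of $f-f^*$ goes back to \L{}ojasiewicz, and $h$ is the function used by \citet{kns}. Perturbing by a multiple of the norm is the device of \citet{ekeland}. Finding a small gradient inside a ball by adding a radial function is classical; with a paraboloid, it is the usual solution of Problem~B6 of the 1967 Putnam competition. The resulting bound on $\nabla h(y)$ is an elementary relative of the mean value inequalities of \citet{clarke} and the slope estimates of \citet{aze}. What we add is the choice of radius and slope that turns these ingredients into a direct proof with the exact constant.

\section{Proximal-Gradient Generalization}\label{sec:prox}

\citet[Appendix~G]{kns} extend the equivalence of PL and EB to non-smooth problems, using an existence theorem for subgradient curves of semiconvex functions. Rolle's argument replaces that theorem as well.

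Let $F=f+g$, where $\nabla f$ is $L$-Lipschitz continuous and $g:\R^d\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Here $\X$ is the solution set of $F$, assumed non-empty, and $F^*$ is the optimal value. We write $\partial F(x)=\nabla f(x)+\partial g(x)$. The proximal-gradient step from $x$ is the minimizer $x^+$ of
\[
m_x(z)=f(x)+\langle\nabla f(x),z-x\rangle+\frac L2\norm{z-x}^2+g(z),
\]
and we put $\mathcal{D}_g(x,L)=2L(F(x)-m_x(x^+))$. Each condition below is required for all $x$ with $g(x)<\infty$, with some $\mu>0$ or $C>0$.
\begin{enumerate}
\item \textbf{Proximal-PL}: $\frac12\mathcal{D}_g(x,L)\ge\mu(F(x)-F^*)$.
\item \textbf{Proximal-EB}: $\norm{x-x_p}\le C\norm{x-x^+}$.
\item \textbf{Kurdyka-\L{}ojasiewicz} (KL): $\frac12\norm{s}^2\ge\mu(F(x)-F^*)$ for every $s\in\partial F(x)$.
\end{enumerate}

\begin{theorem}\label{thm:prox}
If $F$ satisfies KL with constant $\mu$, then $F(x)-F^*\ge\frac\mu2\norm{x-x_p}^2$ for all $x$. Moreover, the three conditions above are equivalent.
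\end{theorem}

\begin{proof}
Take $x\notin\X$ with $F(x)<\infty$, and define $h$, $r$, $c$ and $\varphi$ as in Theorem~\ref{thm:qg} with $F$ in place of $f$. Since $\varphi$ is lower semicontinuous, it again has a minimizer $y$ in the interior of the ball, and $0<h(y)<\infty$. For $z$ near $y$ we have
\[
F(z)-F(y)=h(z)^2-h(y)^2\ge2h(y)(h(z)-h(y))\ge-2ch(y)\norm{z-y}.
\]
So $y$ is a local minimizer of $f+G$, where $G=g+2ch(y)\norm{\cdot-y}$ is convex, and thus $-\nabla f(y)\in\partial G(y)$. Subdifferentials of two proper convex functions add when one function is finite everywhere~\citep[Theorem~23.8]{rock}, so some $s\in\partial F(y)$ has $\norm{s}\le2ch(y)$. KL at $y$ now gives $\mu h(y)^2\le2c^2h(y)^2$. Hence $\mu/2\le c^2$, which is the growth bound. Appendix~\ref{app:prox} deduces the equivalence from this bound. \qed
\end{proof}

\section{Discussion}

With Theorem~\ref{thm:qg}, the whole hierarchy of conditions can be proved with the tools of a first course in multivariable calculus. The proof also shows how little is needed for the growth bound at $x$: the PL inequality at a single point that is closer to $x$ than the solution set. We have used the compactness of closed balls, which holds in the finite-dimensional setting of the original theorem. In infinite dimensions the minimum of $\varphi$ need not be attained, and Ekeland's principle remains the appropriate tool there.

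\appendix

\section{Relationships Between Conditions}\label{app:chain}

Each condition asks for a constant $\mu>0$, which may differ from one condition to the next. If $x$ has several nearest solutions, we require the inequality for each of them, and $x_p=y_p$ means that $x$ and $y$ share a nearest solution. The proofs are unchanged if one nearest solution is fixed for each point instead.

\begin{enumerate}
\item \textbf{SC}: $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\norm{y-x}^2$ for all $x$ and $y$.
\item \textbf{ESC}: the SC inequality holds whenever $x_p=y_p$.
\item \textbf{WSC}: $f^*\ge f(x)+\langle\nabla f(x),x_p-x\rangle+\frac\mu2\norm{x-x_p}^2$ for all $x$.
\item \textbf{RSI}: $\langle\nabla f(x),x-x_p\rangle\ge\mu\norm{x-x_p}^2$ for all $x$.
\item \textbf{EB}: $\norm{\nabla f(x)}\ge\mu\norm{x-x_p}$ for all $x$.
\item \textbf{PL}: inequality~\eqref{eq:pl}.
\item \textbf{QG}: inequality~\eqref{eq:qg}.
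\end{enumerate}

We now prove Theorem~\ref{thm:main}. Apart from PL $\rightarrow$ QG, the steps are those of \citet[Appendix~A]{kns}. In each step, $\mu$ is the constant of the hypothesis.

\begin{itemize}
\item \textbf{SC $\rightarrow$ ESC}: ESC asks for the same inequality on fewer pairs.
\item \textbf{ESC $\rightarrow$ WSC}: The point $y=x_p$ is its own nearest solution, so ESC applies to the pair $(x,x_p)$. This is WSC with constant $\mu$.
\item \textbf{WSC $\rightarrow$ RSI}: Since $f(x)\ge f^*$, WSC gives $\langle\nabla f(x),x-x_p\rangle\ge\frac\mu2\norm{x-x_p}^2$. This is RSI with constant $\mu/2$.
\item \textbf{RSI $\rightarrow$ EB}: The Cauchy-Schwarz inequality gives $\norm{\nabla f(x)}\norm{x-x_p}\ge\mu\norm{x-x_p}^2$. EB with constant $\mu$ follows by division if $x\ne x_p$, and is trivial otherwise.
\item \textbf{EB $\rightarrow$ PL}: Let $L$ be a Lipschitz constant of $\nabla f$. Since $\nabla f(x_p)=0$, integrating along the segment from $x_p$ to $x$ gives
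\[
f(x)-f^*\le\frac L2\norm{x-x_p}^2\le\frac{L}{2\mu^2}\norm{\nabla f(x)}^2.
\]
This is PL with constant $\mu^2/L$ (misprinted as $\mu/L$ in the original). No other step uses the Lipschitz assumption.
\item \textbf{PL $\rightarrow$ QG}: This is Theorem~\ref{thm:qg}.
\item \textbf{PL $\rightarrow$ EB}: By PL and Theorem~\ref{thm:qg}, $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)\ge\mu^2\norm{x-x_p}^2$. This is EB with constant $\mu$.
\item \textbf{QG $+$ Convex $\rightarrow$ RSI}: Convexity and QG give $\langle\nabla f(x),x-x_p\rangle\ge f(x)-f^*\ge\frac\mu2\norm{x-x_p}^2$. This is RSI with constant $\mu/2$.
\end{itemize}
The first seven steps prove the chain, and the last closes the cycle RSI $\rightarrow$ EB $\rightarrow$ PL $\rightarrow$ QG $\rightarrow$ RSI for convex $f$. \qed

\section{Equivalence of the Proximal Conditions}\label{app:prox}

We complete the proof of Theorem~\ref{thm:prox}. The three steps follow \citet[Appendix~G]{kns}, with the constants made explicit.

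\begin{itemize}
\item \textbf{Proximal-EB $\rightarrow$ proximal-PL}: Put $\Delta=F(x)-m_x(x^+)$. The function $m_x$ is $L$-strongly convex and $m_x(x)=F(x)$, so $\Delta\ge\frac L2\norm{x-x^+}^2$. Lipschitz continuity of $\nabla f$ gives $m_x(x^+)\le m_x(x_p)\le F^*+L\norm{x-x_p}^2$. Therefore
\[
F(x)-F^*\le\Delta+LC^2\norm{x-x^+}^2\le(1+2C^2)\Delta.
\]
As $\frac12\mathcal{D}_g(x,L)=L\Delta$, proximal-PL holds with constant $L/(1+2C^2)$.

\item \textbf{Proximal-PL $\rightarrow$ KL}: For $s\in\partial F(x)$, the subgradient inequality for $g$ gives
\[
m_x(x^+)\ge F(x)+\langle s,x^+-x\rangle+\frac L2\norm{x^+-x}^2\ge F(x)-\frac1{2L}\norm{s}^2.
\]
Thus $\mathcal{D}_g(x,L)\le\norm{s}^2$, and KL holds with the same constant.

\item \textbf{KL $\rightarrow$ proximal-EB}: By optimality of $x^+$, the vector $s=\nabla f(x^+)-\nabla f(x)-L(x^+-x)$ lies in $\partial F(x^+)$, and $\norm{s}\le2L\norm{x-x^+}$. KL and the growth bound at $x^+$ give $\norm{s}\ge\mu\norm{x^+-(x^+)_p}$. Hence
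\[
\norm{x-x_p}\le\norm{x-x^+}+\norm{x^+-(x^+)_p}\le\left(1+\frac{2L}{\mu}\right)\norm{x-x^+},
\]
which is proximal-EB with $C=1+2L/\mu$. \qed
\end{itemize}

\end{document}
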